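# The Speed-up of a Network of Contextual Bandits with Many Variables and Few Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ players, activated one at a time according to a distribution $P$, face the same contextual bandit with $K$ actions and $M$ binary variables. They must find, with constant confidence, an $\epsilon$-optimal decision tree of fixed depth $h$. We determine how long this takes when communication is scarce, in the regime where $K\ge 2^h$, $\epsilon\le 1/M$, and $M$ exceeds a fixed power of $NK\ln(e/\epsilon)$. For every budget between a polylogarithmic number of bits per player and $M^{1/5}$ bits in total, the optimal number of events is $\Theta_h\big(K\ln M/(\epsilon^2\kappa)\big)$. Here $\kappa$ is the $\ell_{2^h}$ norm of the $K^{2^h}$ largest probabilities of $P$. With equally active players, the best speed-up is therefore of order $\min(\sqrt N,K)$ for decision stumps and $\min(N^{1/2^h},K)$ for trees, whatever the number of rounds. A simple algorithm attains this rate without knowing $P$. The lower bound is a reduction from number-on-the-forehead disjointness.

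**Keywords:** distributed algorithm, contextual bandits, decision trees, communication complexity, sample complexity.

## 1 Introduction

### 1.1 Motivation

Féraud [1] proposed to run bandit algorithms on servers at the edge of a mobile network, so that the events of end-users are neither stored nor sent through the core network. Each server acts only when one of its users shows up, and communication is counted in bits. The aim is to learn nearly as fast as if all events were pooled.

That paper treats best arm identification, where nothing is known about the user. Privacy matters most when the action depends on a personal context. The paper accordingly ends with a program: distribute the selection of variables, then decision stumps, then the trees of Bandit Forest [2].

A stump is described by $O(\ln MK)$ bits, and the number of events needed to learn it is logarithmic in $M$. One could thus hope that a few short messages per player still give a speed-up close to $N$. We show that this fails when variables are numerous, and we find the speed-up that can be had.

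### 1.2 Related works

Without contexts, collaboration is cheap. Karpov and Zhang [3] obtain a speed-up of order $N/\log^2K$ with $O(N\log^2K)$ words. Asynchronous players are studied in [1, 4, 5]. A limit of $\sqrt N$ appears in Hillel et al. [6], but it comes from allowing a single round and disappears with more rounds [6, 7]. For contextual bandits whose rewards are linear in $d$ features, $\tilde O(dN)$ communication gives the centralized regret [8].

Shamir [9], Braverman et al. [10], and Dagan and Shamir [11] show that finding one weak signal among many candidates takes much communication. Their bounds need each machine to be too weak to detect the signal alone. In our problem this corresponds to speed-ups larger than $K$. Below $K$, a player can test several actions against all the variables, and could simply announce an isolated signal. Kane et al. [12] derive lower bounds for learning from set disjointness, with data split by an adversary. Here all players face the same distribution and choose their own actions. We know of no earlier result that rules out a linear speed-up with short messages when $N\le K$.

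We use several known ideas:

- Covering small sets of inputs by machines is standard in parallel computation [13].
- Letting each party simulate the components that do not need the input on its forehead goes back to Håstad and Goldmann [14].
- Our Lemma 2 adapts the transcript factorization and concentration arguments of [10, 11, 15].

### 1.3 Our contribution

A tree of depth $h$ uses up to $2^h$ actions. The obvious way to evaluate it without communication is for one player to try all of them. Our main result (Theorems 1–3) is that, in the regime stated in the abstract, no algorithm sending at most $M^{1/5}$ bits improves on this strategy by more than a constant factor. This holds for every distribution of players.

The main difficulty is that players choose actions adaptively and may try each action a few times. Pooled over the network, these brief trials can determine the whole instance, so a reduction can neither reveal them nor ignore them. We show that they can be generated from a different, public instance without the algorithm noticing.

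We also study larger budgets, for $N\le K$ equally active players. Each additional factor $M$ of communication squares the speed-up of our algorithm, until it reaches order $N$ (Theorem 4). For small $\epsilon$ and large $M$, the exponent of $M$ needed for each of these steps is determined within a factor of four. We do not determine it exactly.

Section 2 gives the setting and the lower bound, Sections 3 and 4 the algorithms, and Section 5 some examples.

## 2 Problem setting

### 2.1 The task

The players are numbered so that $P=(p_1,\dots,p_N)$ is non-increasing. Our algorithms do not use this numbering. There are $K\ge2$ actions, and $\epsilon,\delta\in(0,1)$.

> **Algorithm 1: Distributed best policy identification task**
>
> Repeat until the server returns a policy:
> 1. A player $n\sim P$, a context $x$ and a reward vector $\mathbf y\in[0,1]^K$ are drawn.
> 2. The player reads the downward messages of the server and observes $x$.
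> 3. It plays an action $k$ and observes $y_k$.
> 4. It may send an upward message to the server.

**Assumption 1 (common environment).** The pairs $(x,\mathbf y)$ are i.i.d. and independent of the draws of players.

**Assumption 2 (communication cost).** An upward message is a non-empty binary string. An algorithm sends at most $B$ bits if its upward messages have total length at most $B$ in every execution. The server learns the sender and the time of each message for free.

The lower bound allows unlimited downward messages, a common clock, shared randomness and knowledge of $P$. Our algorithms need none of these. Their only downward message is the final answer.

**Definition 1.** A policy $\pi$ maps contexts to actions, and its value is $\mu(\pi)=\mathbb E[y_{\pi(x)}]$. An algorithm *solves* a class $\Pi$ in $T$ draws with confidence $1-\delta$ if the following holds in every environment. With probability at least $1-\delta$, it returns within $T$ steps a policy $\hat\pi\in\Pi$ such that $\mu(\hat\pi)\ge\max_{\Pi}\mu-\epsilon$.

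**Definition 2.** $\mathcal T_h$ is the class of complete decision trees of depth $h$ on $x\in\{-1,1\}^M$, with an action at each leaf. A variable may be tested twice, so shallower trees are included. Stumps are the case $h=1$. We have $|\mathcal T_h|\le(MK)^{2^h}$.

**Definition 3.** The *activity of order $L$* is
$$\kappa_L=\Big(\sum_{n\le\min(N,K^L)}p_n^L\Big)^{1/L}\in[p_1,1].$$

**Definition 4.** Let $t^*$ be the number of events that a single learner needs at confidence $3/4$. The *speed-up* of an algorithm that uses $T$ draws at this confidence is $t^*/(p_1T)$. It compares the network with its most active player working alone.

### 2.2 Lower bound

**Theorem 1.** *Fix integers $0\le j<h$ and a real $\gamma\in(0,1/4)$. Let $L=2^{h-j}$ and $W=M^{j+1}$. Let $\beta=1/2$ if $L=2$, and $\beta=1/4$ otherwise. There are $c,C>0$, depending only on $h$ and $\gamma$, with the following property. Suppose that*
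$$K\ge2^h,\qquad \epsilon\le 1/W,\qquad M\ge\big(NK\ln(e/\epsilon)\big)^C. \tag{1}$$
*Then, for every $P$, an algorithm that solves $\mathcal T_h$ with confidence $3/4$ and sends at most $W^{\beta-\gamma}$ bits needs*
$$T\ \ge\ c\,\frac{K\ln M}{\epsilon^2\,\kappa_L}\quad\text{draws.}$$

The proof uses the following published result. In *$L$-party disjointness*, the input is a matrix $X\in\{0,1\}^{d\times L}$, and party $v$ sees every column except column $v$. The parties share random coins and write on a common board. They must decide whether some row consists only of ones, with error at most $1/3$ on every input.

**Fact.** *This requires $\Omega(d)$ bits for $L=2$ [16, 17], and $\Omega\big(\sqrt d/(2^LL)\big)$ bits for every $L$ [18].*

For the rest of Section 2, set
$$\zeta=\frac\gamma{20},\qquad H=W^\zeta,\qquad B=W^{\beta-\gamma},\qquad \Delta=2^{h+1}L\epsilon,\qquad \lambda=\Big\lfloor\frac{\zeta^2\ln W}{200L\Delta^2}\Big\rfloor .$$
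By taking $C$ large, we ensure that $N$, $K^L$ and $\ln(e/\epsilon)$ are at most $H$, and that $W$ exceeds any constant we need. Constants depend only on $h$ and $\gamma$, and $o(1)$ refers to $W\to\infty$.

We assume that the algorithm succeeds with
$$T\le\frac{\lambda K}{20L\kappa_L} \tag{2}$$
and derive a contradiction, which proves the theorem. Since $\kappa_L\ge1/N$ and $\epsilon\le 1/W$,
$$T\Delta^2\le H^3,\qquad \ln(2T+1)\le3H,\qquad \lambda\ge W,\qquad B\le\sqrt W/H^{20}. \tag{3}$$
Every run is cut at step $T$, with an arbitrary answer if the server has not stopped.

### 2.3 The hard instances

Contexts are uniform on $\{-1,1\}^M$. Reserve two disjoint groups $x^+$ and $x^-$ of $h-j-1$ *auxiliary* variables each. From the other variables, form $j+1$ disjoint *pools* of size $\lfloor(M-2h)/(j+1)\rfloor$. A *block* $i$ is a choice of one variable in each pool, and $\chi_i(x)$ is the product of these variables. There are $\Theta(W)$ blocks.

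A *type* is a pair $v=(\sigma,u)\in\{\pm1\}\times\{\pm1\}^{h-j-1}$, so there are $L$ types. Define
$$\psi_{i,v}(x)=\sigma\,\chi_i(x)\Big(\mathbf 1\{x^\sigma=u\}-\frac1L\Big),$$
where the indicator equals $1$ when $L=2$. For stumps, a block is a single variable and $\psi_{i,\pm}=\pm x_i/2$. The $\chi_i$ are orthonormal and $|\psi_{i,v}|\le1$. For every type $v$ and every real vector $a$,
$$\mathbb E\Big(\sum_i a_i\psi_{i,v}(x)\Big)^2\le\|a\|^2. \tag{4}$$

Give each type its own $\lfloor K/L\rfloor$ actions. A *team* $\mathbf k=(k_v)_v$ consists of one action of each type. Give each team its own $b=\lfloor W/H^2\rfloor$ blocks. This uses at most $W/H$ blocks, so there are enough of them.

A *parameter* $\theta$ assigns a pattern $\theta_i\in\{0,1\}^L$ to each block in use. A block is *full* if its pattern consists only of ones. An action $k$ of type $v$ has Bernoulli rewards with mean
$$f_\theta(x,k)=\frac12+\Delta\sum_{i\,:\,k\in\mathrm{team}(i)}\theta_{i,v}\,\psi_{i,v}(x).$$
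Actions without a type have mean $1/2$. All means lie in $[1/4,3/4]$, because $\Delta W/H\le1/4$.

The *witness* of a tree is the set of variables tested at the first $j+1$ nodes of its leftmost path.

**Lemma 1.** *If $\theta$ has a full block, then the witness of every $\epsilon$-optimal tree is a full block.*

*Proof.* Consider a leaf with a non-empty cell $\mathcal C$ and an action $k$. Define its *gain* as
$$\frac L\Delta\,\mathbb E\Big[f_\theta(x,k)-\frac12\ \Big|\ \mathcal C\Big].$$
The gain is $0$ if $k$ has no type. Let $k$ have type $v=(\sigma,u)$. Suppose that $\mathcal C$ fixes $c_a$ variables of pool $a$ and $c'$ variables of $x^\sigma$.

Then $\mathbb E[\chi_i\mid\mathcal C]$ is $\pm1$ for $\prod_a c_a$ blocks and $0$ for the others. Also, $L\,\mathbb P(x^\sigma=u\mid\mathcal C)-1$ is either $-1$ or $2^{c'+1}-1$. So the gain is an integer, and it is $0$ if some $c_a$ is $0$. Otherwise let $q=\sum_a(c_a-1)$. We have $\prod_ac_a\le2^q$ and $q+c'+1\le h-j$, so the gain is at most
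$$2^q(2^{c'+1}-1)\le L-2^q\le L-1.$$

Call the leaf *perfect* if its gain is $L-1$. This forces $q=0$ and $c'=h-j-1$, so its path tests exactly the variables of one block $i$ and those of $x^\sigma$. It further forces $\theta_{i,v}=1$, and $\chi_i=\sigma$ and $x^\sigma=u$ on the cell.

If block $i$ is full, consider the tree that tests $i$, then tests $x^\sigma$ for $\sigma=\chi_i(x)$, and plays the action of type $(\sigma,x^\sigma)$ in the team of $i$. All its leaves are perfect. A non-empty leaf that is not perfect loses at least $2^{-h}\Delta/L=2\epsilon$ in value. Hence all non-empty leaves of an $\epsilon$-optimal tree are perfect. In particular, no path repeats a variable and no leaf is empty.

Suppose that some path of this tree tests a variable of $x^\sigma$ before its last pool variable. The two children of the node testing that pool variable have opposite values of $\chi_i$. The leaves below the child with $\chi_i=-\sigma$ cannot be perfect, a contradiction. So every path begins with its $j+1$ pool variables.

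The witness is therefore a block $i$. The $L$ leaves below the leftmost node of depth $j$ have distinct types, and each of them forces $\theta_{i,v}=1$ for its own type $v$. ∎

### 2.4 Early plays can be altered

Call a play *early* if it is among the first $\lambda$ plays of that action by that player. In $\mathrm{Run}(\theta',\theta)$, early plays are rewarded according to $\theta'$ and all other plays according to $\theta$. Thus $\mathrm{Run}(\theta,\theta)$ is an ordinary execution.

A player *covers* a team if it plays each action of the team more than $\lambda$ times. Given a team $\mathbf k$, the *transcript* $\tau$ consists of the upward messages, their times, and one bit per player telling whether it covers $\mathbf k$.

**Lemma 2.** *Fix $\mathbf k$, $\theta$, $\theta'$, the draws of players and all the random coins of the algorithm. Let $I$ be a set of at least $W/H^3$ blocks of $\mathbf k$ that have the same pattern in $\theta'$. Let $\mathbb P$ be the law of $\mathrm{Run}(\theta',\theta)$, and let $\mathbb P_i$ be its law after block $i$ is made full in $\theta'$. For every event $E$ determined by $\tau$,*
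$$\Big|\mathbb P(E)-\frac1{|I|}\sum_{i\in I}\mathbb P_i(E)\Big|\le\frac{H^6}{\sqrt W}.$$

*Proof.* Let $m_t$ be the mean of the observed reward $y_t$ under $\mathbb P$, given the past, the context and the action. Under $\mathbb P_i$ this mean is $m_t+g_{i,t}$. Here $g_{i,t}=\Delta\psi_{i,v}(x_t)$ if step $t$ is an early play of $k_v$ and the common pattern has a zero at $v$. Otherwise $g_{i,t}=0$.

The likelihood ratio of step $t$ is $1+\xi_tg_{i,t}$, where
$$\xi_t=\frac{y_t-m_t}{m_t(1-m_t)},\qquad|\xi_t|\le4.$$

*Truncation.* Let $\Lambda_{i,n}$ be the product of these ratios over the steps of player $n$, frozen as soon as it exceeds $H$. Let $\mathbb P'_i$ be the law under which each player receives the rewards of $\mathbb P_i$ until its product freezes, and those of $\mathbb P$ afterwards.

The logarithm of the running product is at most $\sum_t\xi_tg_{i,t}$. Only early plays of actions of $\mathbf k$ contribute to this sum, and a player has at most $L\lambda$ of them. Under $\mathbb P_i$, each term has conditional mean at most $6\Delta^2$ and lies in an interval of length $6\Delta$. We have $6L\lambda\Delta^2\le\frac12\ln H$. By the maximal Azuma–Hoeffding inequality, a given player freezes with probability at most
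$$\exp\Big(-\frac{(\ln H)^2}{72L\lambda\Delta^2}\Big)\le W^{-2}.$$
So $\mathbb P_i$ and $\mathbb P_i'$ are within $NW^{-2}$ in total variation.

*Factorization.* A value of $\tau$ determines all downward messages. It occurs exactly when each player, given these messages, produces its own part of $\tau$. Players have independent contexts and reward coins, so the probability of $\tau$ is a product with one factor per player. Changing the rewards of player $n$ changes only its factor, and multiplies it by $\mathbb E[\Lambda_{i,n}\mid\tau]$. Here and below, expectations are under $\mathbb P$. Therefore
$$\frac{\mathbb P'_i(\tau)}{\mathbb P(\tau)}=\prod_n(1+w_{i,n}),\qquad w_{i,n}=\mathbb E[\Lambda_{i,n}-1\mid\tau].$$

*Concentration.* Fix $n$ and $z\in\mathbb R^I$ with $\|z\|\le W^{1/4}$. The variable $Z=\sum_iz_i(\Lambda_{i,n}-1)$ is the final value of a martingale started at $0$. Its increments have the form $\xi_t\sum_ia_ig_{i,t}$, where $\|a\|\le H\|z\|$ and $a$ is determined before $x_t$ is drawn.

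Whatever action is played, the square of an increment is at most
$$16\Delta^2\sum_v\Big(\sum_ia_i\psi_{i,v}(x_t)\Big)^2.$$
By (4), its conditional variance is at most $16L\Delta^2H^2\|z\|^2$. Its absolute value is at most $4\Delta H\|z\|\sqrt W\le1$. Using (3) and the inequality $e^s\le1+s+s^2$ for $|s|\le1$, we get
$$\mathbb E Z^2\le H^6\|z\|^2,\qquad\mathbb Ee^Z\le e^{H^6\|z\|^2}. \tag{5}$$

Let $A=\sqrt W/H^{18}$. By (3), there are at most $2^N(2T+1)^B\le e^A$ transcripts. Call $\tau$ *typical* if $\mathbb P(\tau)\ge e^{-2A}$. The other transcripts have total probability at most $e^{-A}$.

Write $w_n=(w_{i,n})_{i\in I}$. For typical $\tau$, Jensen's inequality and (5) give
$$\langle z,w_n\rangle\le\ln\frac{\mathbb Ee^Z}{\mathbb P(\tau)}\le H^6\|z\|^2+2A.$$
Taking $z$ parallel to $w_n$, of norm $\sqrt A/H^3$, gives
$$\|w_n\|^2\le9AH^6. \tag{6}$$

*Averaging.* For any $s_1,\dots,s_N\ge-1$, with $Q=\sum_ns_n^2$,
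$$\prod_n(1+s_n)\ge1+\sum_ns_n-6\sqrt N\,Q. \tag{7}$$
If $Q\le1/4$, this follows from $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. If $Q>1/4$, the right side is negative, since $1<4Q$ and $\sum_ns_n\le\sqrt{NQ}\le2\sqrt NQ$.

The total variation distance between the laws of $\tau$ under $\mathbb P$ and under $\frac1{|I|}\sum_i\mathbb P_i'$ equals
$$\mathbb E\Big(1-\frac1{|I|}\sum_i\prod_n(1+w_{i,n})\Big)_+ .$$
By (6) and (7), it is at most
$$e^{-A}+\sum_n\mathbb E\Big|\frac1{|I|}\sum_iw_{i,n}\Big|+\frac{54N^{3/2}AH^6}{|I|}.$$
By (5) with $z_i=1/|I|$, the middle term is at most $NH^3/\sqrt{|I|}\le H^{5.5}/\sqrt W$. The other two terms and the truncation error $NW^{-2}$ are $o(1/\sqrt W)$. ∎

### 2.5 Proof of Theorem 1

Let $d=\lfloor\sqrt W/H^{10}\rfloor$. Let $X\in\{0,1\}^{d\times L}$ be an input of disjointness, with rows $X_1,\dots,X_d$ and columns indexed by types.

*Embedding.* With their shared coins, the parties draw a uniform team $\mathbf k$ and a uniform injection $\iota$ from $\{1,\dots,d\}$ to the blocks of $\mathbf k$. Block $\iota(s)$ gets the pattern $X_s$. Every other block of every team gets an independent uniform non-full pattern. This defines $\theta$.

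Let $\theta^s$ be $\theta$ with the blocks $\iota(1),\dots,\iota(s)$ made full. Then $\theta^0=\theta$, while $\theta^d$ does not depend on $X$.

Say that a run *accepts* if some player covers $\mathbf k$, or if the witness of the returned tree is a full block of $\theta$.

*Step 1: $\mathrm{Run}(\theta,\theta)$ decides disjointness.* If $X$ has a row of ones, this run accepts with probability at least $3/4$, by Lemma 1.

Suppose that $X$ has no such row. Then the run accepts only if $\mathbf k$ is covered. Take $b'$ independent uniform non-full patterns, and overwrite a uniformly chosen one with a fixed non-full pattern. The resulting likelihood ratio has variance at most $2^L/b'$. Apply this $d$ times. The law of $(\mathbf k,\theta)$ is then within
$$d\sqrt{2^L/(b-d)}=o(1)$$
in total variation of a law under which $\mathbf k$ is uniform and independent of $\theta$. Under that law, $\mathbf k$ is independent of the execution.

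Let $r_n=2Tp_n/\lambda$. By Chernoff's bound, with probability at least $1-Ne^{-\lambda/6}$, each player $n$ is drawn at most $\lambda\max(r_n,1)$ times. On this event, a player with $r_n\le1$ covers no team, and any other player covers at most $r_n^L$ teams. By (2),
$$\sum_{n\le \min(N,K^L)}r_n^L\le\Big(\frac K{10L}\Big)^L.$$
Since $r_n$ is non-increasing, this also gives $r_n<1$ for $n\ge K^L$. There are at least $(K/(2L))^L$ teams. So the run accepts with probability at most $5^{-L}+o(1)$.

*Step 2: $\mathrm{Run}(\theta^d,\theta)$ also decides disjointness.* With probability $1-o(1)$, each non-full pattern occurs at least $W/H^3+d$ times among the blocks of $\mathbf k$. Condition on such a pair $(\mathbf k,\theta)$. Then $\iota$ is uniform among the injections satisfying $\theta_{\iota(s)}=X_s$ for all $s$.

Compare $\mathrm{Run}(\theta^{s-1},\theta)$ with $\mathrm{Run}(\theta^s,\theta)$.

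- If $X_s$ is a row of ones, the two runs are identical.
- Otherwise, given $\iota(1),\dots,\iota(s-1)$, the block $\iota(s)$ is uniform among the remaining blocks of $\mathbf k$ with pattern $X_s$. Once the draws of players and the coins of the algorithm are fixed, acceptance is determined by $\tau$. By Lemma 2, its probability changes by at most $H^6/\sqrt W$.

The total change is at most $dH^6/\sqrt W+o(1)=o(1)$. So $\mathrm{Run}(\theta^d,\theta)$ decides disjointness with error at most $1/3$.

*Step 3: the parties can simulate $\mathrm{Run}(\theta^d,\theta)$.* Their shared coins provide the draws of players, the contexts, the coins of the algorithm, and uniform variables from which the Bernoulli rewards are generated.

All parties know $\theta^d$. Column $v$ of $X$ affects only the plays of $k_v$ that are not early. Hence, given the upward messages sent so far, party $v$ can simulate any player until that player chooses $k_v$ for the $(\lambda+1)$-th time. It also sees that choice.

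The parties proceed in rounds. Each party simulates forward, as if no further upward message were sent. It announces the first step at which a player that it still follows sends a message or comes to cover $\mathbf k$, or announces that there is none.

Up to the next true event of either kind, all these simulations are exact. A player that does not cover $\mathbf k$ is followed by at least one party. A player that completes its cover by choosing $k_v$ is seen doing so by party $v$. So the earliest announcement is the next true event. If it is a cover, the parties accept. If it is a message, one party writes it on the board, and the next round starts from that step.

If no cover occurs, all parties know the returned tree at the end. If its witness is some $\iota(s)$, they check row $X_s$ with $O(1)$ bits. Otherwise they reject.

There are at most $B+1$ rounds, so by (3) the protocol uses $O(BH)=O(W^{\beta-\gamma+\zeta})$ bits. Since $d=\Theta(W^{1/2-\gamma/2})$, the Fact requires $\Omega(W^{1/2-\gamma/2})$ bits if $L=2$, and $\Omega(W^{1/4-\gamma/4})$ bits otherwise. For large $W$ this is a contradiction. ∎

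**Remark 1.** For $h=1$, the proof uses only the variable of the returned stump. The bound thus applies to the selection of a near-optimal variable, which is the first step of the program in [1].

## 3 Distributed Random Covering

### 3.1 Algorithm description

Let $\Pi$ be any finite class in which each policy uses at most $L$ actions, where $1\le L\le K$. Each player tries the actions one after another, in its own random order. The server waits until the actions of an optimal policy have probably all been tried by one player.

> **Algorithm 2: Distributed Random Covering**
>
> Let $m=\lceil10\,\epsilon^{-2}\ln(6N|\Pi|/\delta)\rceil$.
>
> **Each player:**
> 1. Draws a uniform ordering of the actions, and plays each action for $m$ consecutive local events.
> 2. Scores a policy $\pi$ once all its actions are completed. The score is the sum of the rewards of the local events at which the action played was $\pi(x)$.
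> 3. Reports its best scored policy and the score, rounded to the nearest integer, whenever its number of completed actions reaches one of $L,2L,4L,\dots$ or $K$.
>
> **The server:**
> 1. Keeps the number $r_n$ of actions completed at the last report of player $n$, initially $0$.
> 2. Stops as soon as $\prod_n\Big(1-\binom{r_n}{L}\big/\binom KL\Big)\le\delta/3$.
> 3. Returns the reported policy with the highest score.

To make the rounding exact, a player first replaces each reward $y$ by an independent Bernoulli variable of mean $y$. This preserves all values and makes every score an integer.

No context is transmitted and no event is stored. For trees, a player only needs one counter per pair (path, action).

### 3.2 Analysis of the algorithm output

**Lemma 3.** *With probability at least $1-2\delta/3$, the returned policy is $\epsilon$-optimal.*

*Proof.* Condition on the draws of players. This fixes the stopping time and the final values $r_n$.

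Given the orderings, a score of $\pi$ is a sum of independent variables in $[0,1]$. Its mean is $m\mu(\pi)$, so its variance is at most $m$. By Bernstein's inequality, it deviates from its mean by more than $m\epsilon/2$ with probability at most $2e^{-m\epsilon^2/10}$. By the union bound, all scores of all players are this accurate with probability at least $1-\delta/3$.

Fix a set of $L$ actions containing those of an optimal policy. It lies among the first $r_n$ actions of player $n$ with probability $\binom{r_n}L/\binom KL$, independently over players. By the stopping rule, with probability at least $1-\delta/3$ some player has scored that policy by its last report.

On both events, the returned policy has score at least $m(\max_\Pi\mu-\epsilon/2)$, and hence value at least $\max_\Pi\mu-\epsilon$. ∎

### 3.3 Analysis of the number of transmitted bits

**Lemma 4.** *The algorithm sends $O\big(N\ln K\,\ln(|\Pi|Lm)\big)$ bits.*

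*Proof.* A player reports at most $\lceil\log_2K\rceil+1$ times. A report contains a policy and an integer between $0$ and $Lm$. The server deduces $r_n$ by counting reports. ∎

Sending the answer to each of the $N$ players stays within the same bound.

### 3.4 Analysis of the number of draws of players

**Theorem 2.** *For every $P$, unknown to the algorithm, Distributed Random Covering solves $\Pi$ with confidence $1-\delta$, at the cost given in Lemma 4, in*
$$T=\Big\lceil\frac{mK}{\kappa_L}\Big(2L+11\big(\ln\tfrac3\delta\big)^{1/L}\Big)\Big\rceil\quad\text{draws.}$$

*Proof.* Let $a_n=Tp_n/m$, and let $G$ be the set of players $n\le K^L$ with $a_n\ge2L$. By Chernoff's bound, each $n\in G$ is drawn at least $ma_n/2$ times in the first $T$ steps, except with total probability at most $Ne^{-Lm/4}\le\delta/3$.

Suppose that this event holds and that the server has not stopped by step $T$. Then no player has completed all $K$ actions. The doubling schedule gives $r_n\ge\max(L,a_n/4)$ for $n\in G$. For $r\ge L$ we have $\binom rL/\binom KL\ge(r/(eK))^L$. Therefore
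$$\sum_n\frac{\binom{r_n}L}{\binom KL}\ \ge\ \frac{\sum_{n\in G}a_n^L}{(4eK)^L}\ \ge\ \frac{(T\kappa_L/m)^L-(2LK)^L}{(4eK)^L}\ \ge\ \ln\frac3\delta .$$
The stopping condition then holds, a contradiction. Lemma 3 completes the proof. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** *For each $h\ge1$ there is a constant $C$ such that the following holds. Assume $K\ge2^h$, $\epsilon\le1/M$ and $M\ge(NK\ln(e/\epsilon))^C$. For every $P$ and every budget*
$$CN\ln K\,\ln(1/\epsilon)\ \le\ B\ \le\ M^{1/5},$$
*the least number of draws in which $\mathcal T_h$ can be solved with $B$ bits and confidence $3/4$ is*
$$\Theta_h\Big(\frac{K\ln M}{\epsilon^2\,\kappa_{2^h}}\Big).$$
*The optimal speed-up is $\Theta_h(\kappa_{2^h}/p_1)$. For uniform $P$, it is $\Theta_h\big(\min(N^{1/2^h},K)\big)$.*

*Proof.* The lower bound is Theorem 1 with $j=0$ and $\gamma=1/20$. The upper bound is Theorem 2 with $L=2^h$ and $\delta=1/4$. Indeed $N,K\le M\le1/\epsilon$, so $m=O_h(\ln M/\epsilon^2)$ and the cost in Lemma 4 is within the budget.

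A single learner that sends its answer is a distributed algorithm with $N=1$. The same bounds thus give $t^*=\Theta_h(K\ln M/\epsilon^2)$, and the formula for the speed-up follows. For uniform $P$, we have $\kappa_L/p_1=\min(N,K^L)^{1/L}$. ∎

## 4 Extended Distributed Random Covering

### 4.1 Algorithm description

With more bits, different subtrees can be evaluated by different players. Fix $0\le j\le h$ and let $L=2^{h-j}$. A *path* $\rho$ is a sequence of $j$ pairs (variable, value), so there are $(2M)^j$ paths. For a path $\rho$ and a subtree $\pi\in\mathcal T_{h-j}$, define
$$\mu(\rho,\pi)=\mathbb E\big[y_{\pi(x)}\mathbf 1\{x\text{ follows }\rho\}\big].$$

The extended algorithm runs Algorithm 2 on the set of pairs $(\rho,\pi)$, with parameters $L$, $\epsilon/2^j$ and $\delta/2^j$, and with three changes.

1. The score of $(\rho,\pi)$ counts only the events whose context follows $\rho$.
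2. A report gives, for each path, the best scored subtree and its score.
3. The server keeps the best reported subtree for each path. It chooses the top $j$ levels of the tree so as to maximize the sum of the $2^j$ corresponding scores.

### 4.2 Analysis

**Theorem 4.** *For every $P$ and every $0\le j\le h$, the extended algorithm with $\delta=1/4$ solves $\mathcal T_h$ with confidence $3/4$, using*
$$O_h\Big(\frac{K\ln(NMK)}{\epsilon^2\,\kappa_{2^{h-j}}}\Big)\ \text{draws}\qquad\text{and}\qquad O_h\Big(NM^j\ln K\,\ln\frac{NMK}\epsilon\Big)\ \text{bits.}$$

*Proof.* There are at most $(2M)^j(MK)^L$ pairs, and each uses at most $L$ actions. Apply the two arguments of Lemma 3. With probability at least $1-\delta/3$, every score is within $m\epsilon/2^{j+1}$ of its mean $m\mu(\rho,\pi)$. With probability at least $1-\delta/3$, each of the $2^j$ pairs that form an optimal tree has been scored by some player by its last report.

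The value of a tree is the sum of the values of its $2^j$ pairs. On both events, the returned tree is therefore $\epsilon$-optimal. The proof of Theorem 2 bounds the stopping time, with failure probability at most $\delta/3$. Finally, a report consists of $(2M)^j$ subtrees with their scores. ∎

**Corollary 1.** *Let $P$ be uniform, $N\le K$ and $0\le j<h$. Assume (1), with $C$ large enough in terms of $h$ and $\gamma$. Write $\tilde O$ to hide logarithmic factors and constants depending on $h$.*

- *A speed-up $\Omega_h\big(N^{2^{j-h}}\big)$ is reached with $\tilde O(NM^j)$ bits, and a speed-up $\Omega_h\big(N^{2^{j+1-h}}\big)$ with $\tilde O(NM^{j+1})$ bits.*
- *With at most $M^{(j+1)(\beta-\gamma)}$ bits, the speed-up is $O_{h,\gamma}\big(N^{2^{j-h}}\big)$.*

*Proof.* Here $\kappa_L/p_1=N^{1/L}$ for every $L$, and $t^*=\Theta_h(K\ln M/\epsilon^2)$. Apply Theorems 4 and 1. ∎

## 5 Illustrations

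We report no experiments. The table gives the order of the optimal speed-up for several distributions of players, under the hypotheses of Theorem 3 and with $N\le K$. "Few bits" refers to the budgets of Theorem 3. The last column is $1/p_1$, which Theorem 4 attains with $j=h$.

| Distribution of players | Stumps, few bits | Depth 2, few bits | Unlimited bits |
|---|---|---|---|
| Uniform | $N^{1/2}$ | $N^{1/4}$ | $N$ |
| 20% of players produce 80% of events, as in [1] | $N^{1/2}$ | $N^{1/4}$ | $N$ |
| $p_n\propto n^{-1/3}$ | $N^{1/6}$ | $1$ | $N^{2/3}$ |
| $p_n\propto n^{-3/4}$ | $1$ | $1$ | $N^{1/4}$ |

In the last row, the network sees polynomially more events than its busiest player. With few bits, it still learns only a constant factor faster than that player alone.

## 6 Conclusion and future works

When variables are numerous and the required precision is high, the distributed stumps and trees envisaged in [1] cannot combine short messages with a linear speed-up. In that regime, the optimal time is governed by the $\ell_{2^h}$ norm of the activities of the players. Random covering attains it up to a constant factor.

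Three questions remain. The first is the exact budget at which the barrier falls. For stumps and $N\le K$ equally active players, our bounds place it between $M^{1/2-\gamma}$ and $\tilde O(NM)$. The second is whether Theorem 3 still holds when $M$ is comparable to $N$ or $K$. The third is to add a formal privacy guarantee: our algorithms transmit only policies and scores, but we have not shown them to be differentially private.

## References

1. R. Féraud. Network of Bandits insure Privacy of end-users. arXiv:1602.03779, 2016.
2. R. Féraud, R. Allesiardo, T. Urvoy, F. Clérot. Random forest for the contextual bandit problem. AISTATS, 2016.
3. N. Karpov, Q. Zhang. Communication-efficient collaborative best arm identification. AAAI, 2023.
4. R. Féraud, R. Alami, R. Laroche. Decentralized exploration in multi-armed bandits. ICML, 2019.
5. Z. Wang, C. Li, C. Song, L. Wang, Q. Gu, H. Wang. Pure exploration in asynchronous federated bandits. UAI, 2024.
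6. E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. NIPS, 2013.
7. C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.
8. S. Amani, T. Lattimore, A. György, L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
9. O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.
10. M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
11. Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
12. D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
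13. F. Afrati, A. Das Sarma, S. Salihoglu, J. Ullman. Upper and lower bounds on the cost of a map-reduce computation. VLDB, 2013.
14. J. Håstad, M. Goldmann. On the power of small-depth threshold circuits. Computational Complexity 1, 1991.
15. J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
16. B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math. 5(4), 1992.
17. A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci. 106(2), 1992.
18. A. Sherstov. Communication lower bounds using directional derivatives. J. ACM 61(6), 2014.
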